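# ON DIMENSION-FREE ITERATION BOUNDS FOR WARM-STARTED INTERIOR METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether the cost of a warm start can be bounded by the change in the solution alone, with no factor depending on the size of the problem. We consider convex quadratic problems over symmetric cones whose optimality conditions have a solution, and a full-step primal-dual method started at an exactly centered, possibly infeasible, point. The method reduces the residuals and the barrier parameter by a factor $\epsilon$ in at most $1+13L+5\sqrt{LD}$ iterations. Here $L=\ln(1/\epsilon)\ge1$, and $D$ is a log-determinant divergence between the initial point and a solution. For this method the bound is sharp up to a constant factor when $D$ is at least a constant multiple of $L$. Restarting from an old trajectory point with barrier parameter $\tilde\mu$ can cost on the order of $\tilde\mu^{-1/2}$ iterations. If the small components of that point are first inflated, the cost is $O((1+\delta)L)$, where $\delta$ is the change in the solution in a Frobenius norm relative to the inflated point.

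**keywords:** linear programming, semidefinite programming, interior method, warm start, iteration complexity.

## 1. Introduction

We study the problem

$$\begin{aligned}&\underset{x\in\mathbb R^n}{\text{minimize}}&&\tfrac12x^THx+d^Tx\\&\text{subject to}&&Ax-b\in K,\end{aligned}\tag{1}$$

where $H$ is positive semidefinite and $K$ is a symmetric cone of rank $m$. This includes linear, convex quadratic, second-order cone and semidefinite programming. We suppose that an "old" problem of the same form has been solved. Any of $H$, $d$, $A$ and $b$ may have changed.

Forsgren [5] describes the first primal-dual step taken from a point on the old barrier trajectory with small parameter $\tilde\mu$. His analysis separates the slacks and multipliers of order one from those of order $\tilde\mu$. Under nondegeneracy the step resembles an active-set step, and for degenerate linear programs it may have size $1/\tilde\mu$. We ask how many steps follow the first one, and whether their number can be made to depend only on the change in the order-one quantities.

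Assuming that the optimality conditions of (1) have a solution, Theorem 5 gives an iteration bound for every exactly centered initial point. Neither $n$, $m$ nor any condition number appears in it, and neither nondegeneracy nor strict feasibility of (1) is needed. It has three consequences.

- From the old trajectory point itself, a fixed reduction of the residuals takes $O(\tilde\mu^{-1/2})$ iterations for a fixed pair of problems with bounded old trajectory. This order is attained by a $2\times2$ semidefinite program.
- Inflating the small components, while keeping the large ones, gives a bound that is linear in the relative change of the solution.
- For linear inequalities and sufficient inflation, $k$ changes of active set contribute $O(\sqrt k\,\ln(1/\epsilon))$ iterations. The remaining constraints contribute only through the relative changes of their slacks and multipliers.

Theorem 10 gives a matching lower bound, for linear programs, for methods that follow the same trajectory by line segments.

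The warm-start complexity results known to us are of two kinds. In the first, a few steps suffice if the perturbation is below a threshold that depends on the barrier parameter; see, e.g., Yildirim and Wright [16], Gondzio and Grothey [7] and Harish [9]. In the second, the factor $\sqrt m$ of a cold start remains and the logarithm is improved; see, e.g., Freund [6], Skajaa, Andersen and Ye [14] and Chen et al. [2]. Our inflated point is related to shifted and modified barriers [6, 11] and to the smoothed point of Chen, Goulart and Jones [1].

The closest bound in form is due to Dvurechensky and Nesterov [3]. They minimize a fixed self-concordant function in a number of steps proportional, up to a logarithm, to the square root of the initial gap. When only $d$ changes, this gives order $\tilde\mu^{-1/2}$, up to a logarithm, for primal recentering. Our final counting argument is the same as theirs. However, when the barrier parameter is reduced by a factor $\epsilon$, the primal-dual barrier changes by about $m\ln(1/\epsilon)$, however good the start is. The new ingredient is a potential from which this dependence on $m$ cancels.

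## 2. Background

This section collects the algebraic facts that we need and specifies the method. Arithmetic is exact throughout.

### 2.1 Symmetric cones

Let $K$ be the cone of squares of a Euclidean Jordan algebra $V$ of rank $m$, with product $\circ$, identity $e$ and quadratic representation $P$. We use $\langle u,v\rangle=\operatorname{tr}(u\circ v)$ and the associated norm. We write $u\succ0$ for $u\in\operatorname{int}K$, and $\|u\|_\infty$ for the largest absolute eigenvalue.

The reader may think of symmetric $m\times m$ matrices, where $u\circ v=(uv+vu)/2$, $P(u)v=uvu$, and idempotents are orthogonal projectors. Diagonal matrices give $K=\mathbb R^m_+$. Facts (F1)–(F4) are standard; see Faraut and Korányi [4] and Nesterov and Todd [10].

**(F1)** We have $\langle u\circ v,w\rangle=\langle v,u\circ w\rangle$ and $\|u\circ v\|\le\|u\|_\infty\|v\|$. If $u,v\in K$ and $\langle u,v\rangle=0$, then $u$ and $v$ have a common Jordan frame and $u\circ v=0$.

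**(F2)** Call a product of maps $P(w)$, $w\succ0$, a *scaling*. If $T$ is a scaling, so are $T^{-1}$ and the adjoint $T^*$. Moreover, $TK=K$, $P(Tu)=TP(u)T^*$ and $\det(T^{-1}s)\det(T^*y)=\det s\det y$. For $s,y\succ0$ there is a scaling with $T^{-1}s=T^*y$.

**(F3)** Let $c$ be an idempotent and $c'=e-c$. Then $P(c)$ is the orthogonal projection onto a subalgebra $V_c$ with identity $c$, and $V_c\circ V_{c'}=\{0\}$. If $u\in V_c$, then $P(u)=P(u)P(c)$. If $u\succ0$, then $P(c)u$ is positive definite in $V_c$. We put $\Pi_c=P(c)+P(c')$. For matrices, this projection keeps two diagonal blocks.

**(F4)** For $u,w\succ0$, we have $\ln\det u\le\ln\det w+\langle w^{-1},u-w\rangle$. Taking $w=\Pi_cu$ gives $\det u\le\det\Pi_cu$.

The last fact is due to Schmieta and Alizadeh [13].

**(F5)** For $s,y\succ0$ and a scaling $T$, the eigenvalues of $P(s^{1/2})y$ are unchanged when $(s,y)$ is replaced by $(T^{-1}s,T^*y)$. Also, $\|P(s^{1/2})y-\mu e\|\le\|s\circ y-\mu e\|$ for $\mu>0$.

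### 2.2 Optimality conditions

Define the residual

$$R(x,s,y)=(Hx+d-A^*y,\;Ax-b-s).$$

A *solution* is a triple $(x^*,s^*,y^*)$ with

$$R(x^*,s^*,y^*)=0,\qquad s^*,y^*\in K,\qquad\langle s^*,y^*\rangle=0.\tag{2}$$

We assume throughout that a solution exists, and that $\operatorname{null}(H)\cap\operatorname{null}(A)=\{0\}$. The latter condition only serves to make the step in $x$ unique. If two triples have the same residual, their difference satisfies

$$\langle\Delta s,\Delta y\rangle=\Delta x^TH\Delta x\ge0.\tag{3}$$

### 2.3 The interior method

The initial point $(x^0,s^0,y^0)$ is *centered*, meaning that $s^0\succ0$ and $y^0=\mu_0(s^0)^{-1}$ for some $\mu_0>0$. Its residual $R^0$ is arbitrary.

Given an iterate with $s,y\succ0$ and a parameter $\mu>0$, choose a scaling with $T^{-1}s=T^*y$ and let $\lambda=T^{-1}s/\sqrt\mu$. The iterates are kept in the neighborhood

$$\|\lambda^2-e\|=\|P(s^{1/2})y/\mu-e\|\le\tfrac13.\tag{4}$$

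For $\theta\in[0,1]$, the Nesterov–Todd step towards the parameter $(1-\theta)\mu$ solves

$$H\Delta x-A^*\Delta y=-\theta(Hx+d-A^*y),\tag{5}$$

$$A\Delta x-\Delta s=-\theta(Ax-b-s),\tag{6}$$

$$p+q=(1-\theta)\lambda^{-1}-\lambda,\tag{7}$$

where $p=T^{-1}\Delta s/\sqrt\mu$ and $q=T^*\Delta y/\sqrt\mu$. This system is nonsingular, by (3) and the nullspace condition. We choose the largest $\theta\in[0,1]$ for which

$$\|p\circ q\|\le\tfrac13(1-\theta),\tag{8}$$

take the full step, and replace $\mu$ by $(1-\theta)\mu$.

The step is affine in $\theta$. An iteration therefore needs one factorization, two right-hand sides and the solution of a scalar quartic inequality. The method is a full-step infeasible method of the type studied by Roos [12], with a largest-step rule as in Gonzaga [8]. The following lemma is routine.

**LEMMA 1** *Assume that (4) holds. Then $\theta>0$. For $\alpha\in[0,1]$ with $\alpha\theta<1$, the point $(x,s,y)+\alpha(\Delta x,\Delta s,\Delta y)$ is interior, has residual $(1-\alpha\theta)R(x,s,y)$, and satisfies (4) with parameter $(1-\alpha\theta)\mu$. If $\theta<1$, equality holds in (8). If $\theta=1$, the full step gives a solution.*

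*Proof* For $\theta=0$, (3) gives $\langle p,q\rangle\ge0$, and so

$$\|p\circ q\|\le\tfrac12\|p+q\|^2=\tfrac12\|\lambda^{-1}-\lambda\|^2\le\tfrac1{12}.$$

By continuity, the largest $\theta$ is positive, and it gives equality in (8) unless it equals one. The statement about residuals follows from (5)–(6). By (7),

$$(\lambda+\alpha p)\circ(\lambda+\alpha q)-(1-\alpha\theta)e=(1-\alpha)(\lambda^2-e)+\alpha^2p\circ q.$$

The right side has norm at most $(1-\alpha\theta)/3$, so the product on the left is positive definite when $\alpha\theta<1$. A factor on the boundary of $K$ would annihilate a nonzero idempotent, which by (F1) would be orthogonal to the product. Hence both factors stay interior, and (F5) gives (4). For $\theta=1$, let $\alpha\to1$. ■

In particular, an iterate with parameter $\mu$ has residual $(\mu/\mu_0)R^0$.

## 3. Iteration bounds for conic programming

Fix any solution of (2). We compare it with the initial point by means of

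$$v=P\big((s^0)^{-1/2}\big)s^*+P\big((y^0)^{-1/2}\big)y^*\in K.\tag{9}$$

For linear programming, $v_i=s_i^*/s_i^0+y_i^*/y_i^0$. Thus $v_i=1$ when the nonzero member of the pair $(s_i^*,y_i^*)$ has been guessed correctly, whatever the guess for the other member. Let

$$\Phi(u)=\operatorname{tr}u-\ln\det u-m$$

be the log-determinant divergence of $u$ from $e$, also known as Stein's loss. For $0<\epsilon<1$, put

$$v_\epsilon=(1-\tfrac\epsilon2)v+\tfrac\epsilon2e,\qquad D=\Phi(v_\epsilon),\qquad L=\ln(1/\epsilon).\tag{10}$$

The shift makes $D$ finite even without strict complementarity.

In the next three lemmas we normalize so that

$$s^0=y^0=e,\qquad\mu_0=1,\qquad v=s^*+y^*.\tag{11}$$

To achieve this, let $G=P((s^0)^{1/2})$. Replace $(s,y,\mu)$ by $(G^{-1}s,Gy/\mu_0,\mu/\mu_0)$ and $(A,b,H,d)$ by $(G^{-1}A,G^{-1}b,H/\mu_0,d/\mu_0)$. If $T$ is replaced by $\sqrt{\mu_0}\,G^{-1}T$, then $\lambda$, $p$, $q$ and $\theta$ are unchanged.

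By (F1), there is an idempotent $c$ with $s^*\in V_c$ and $y^*\in V_{c'}$. Our potential is $U-\Lambda$, where

$$U(s,y,\mu)=-\frac{\langle s-e,y-e\rangle}{1-\mu},\qquad\Lambda(s,y)=\ln\det\big(P(c)s+P(c')y\big).$$

Note that $\Lambda$ involves only one member of each complementary pair. We first show that a small value of $\theta$ carries a large cost.

**LEMMA 2** *Every iteration with $\theta<1$ satisfies*

$$-\frac{\langle\Delta s,\Delta y\rangle}{\theta\mu}-\Lambda(s+\Delta s,y+\Delta y)+\Lambda(s,y)\ge\frac1{10\theta}-16\theta.\tag{12}$$

*Proof* Let $h_0$ be the inverse of $P(c)s$ in $V_c$, and let $g_0$ be the inverse of $P(c')y$ in $V_{c'}$. Put $h=\sqrt\mu\,T^*h_0$ and $g=\sqrt\mu\,T^{-1}g_0$. By (F4), the increase in $\Lambda$ is at most

$$\langle h_0,\Delta s\rangle+\langle g_0,\Delta y\rangle=\langle h,p\rangle+\langle g,q\rangle.$$

Also $g,h\in K$ and $\langle g,h\rangle=\mu\langle g_0,h_0\rangle=0$. Define $r$ and $u$ by

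$$p+\theta g=r+u,\qquad q+\theta h=r-u.$$

The left side of (12) is then at least

$$-\frac{\langle p+\theta g,q+\theta h\rangle}{\theta}=\frac{\|u\|^2-\|r\|^2}{\theta}.\tag{13}$$

Next we show that $g+h$ is close to $e$. By (F3), $P(h_0)s=h_0$, and (F2) turns this into $P(h)\lambda=h$. Let $f$ be the support idempotent of $h$. Since $h$ is invertible in $V_f$, the last equation says that $P(f)\lambda$ is its inverse there. Consequently,

$$\operatorname{tr}f=\langle h,\lambda\rangle=\langle h_0,s\rangle=\operatorname{tr}c.$$

In the same way, if $f'$ is the support idempotent of $g$, then $P(f')\lambda$ is the inverse of $g$ in $V_{f'}$, and $\operatorname{tr}f'=\operatorname{tr}c'$. The idempotents $f$ and $f'$ are orthogonal by (F1), and their traces sum to $m$. Hence $f+f'=e$ and

$$g+h=(\Pi_f\lambda)^{-1}.$$

It follows from (4) that $\|\lambda-e\|\le1/5$. As $\Pi_f$ is an orthogonal projection fixing $e$, also $\|\Pi_f\lambda-e\|\le1/5$. Therefore,

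$$\|\lambda^{-1}-e\|\le\tfrac14,\qquad\|g+h-e\|\le\tfrac14,\qquad\|g\pm h\|_\infty\le\tfrac54.$$

By (7),

$$2r=(1-\theta)(\lambda^{-1}-e)+\theta(g+h-e)-(\lambda-e),$$

so that $\|r\|\le9/40$ and $\|r\|^2<0.06$.

If $\theta\ge1/10$, then (13) is at least $-0.06/\theta\ge1/(10\theta)-16\theta$, as required.

If $\theta<1/10$, then Lemma 1 gives $\|p\circ q\|>0.3$. Since $g\circ h=0$,

$$p\circ q=r^2-u^2-\theta\,r\circ(g+h)+\theta\,u\circ(g-h),$$

and hence

$$0.3<\|r\|^2+\|u\|^2+\tfrac18(\|r\|+\|u\|).$$

For $\|u\|\le0.4$ the right side is less than $0.29$. Thus $\|u\|>0.4$, and (13) is at least $1/(10\theta)$. ■

The first terms in (12) can be summed by convexity. Iterates are indexed by superscripts.

**LEMMA 3** *If $N\ge1$ and $\mu_N>0$, then*

$$-\sum_{j=0}^{N-1}\frac{\langle\Delta s^j,\Delta y^j\rangle}{\theta_j\mu_j}\le U(s^N,y^N,\mu_N).$$

*Proof* Step $j$ changes the residual by $-\theta_j\mu_jR^0$. All the triples $(\Delta x^j,\Delta s^j,\Delta y^j)/(\theta_j\mu_j)$ therefore lie in the affine space of steps that change the residual by $-R^0$. By (3), the quadratic function $\langle\Delta s,\Delta y\rangle$ is convex on this space.

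The weights $\theta_j\mu_j/(1-\mu_N)$ sum to one. With these weights, the mean of the last two components of the triples is $(s^N-e,y^N-e)/(1-\mu_N)$. Jensen's inequality gives the result. ■

It remains to bound the potential. The comparison point in the following proof is the one customary for infeasible methods; see, e.g., Wright [15, Chapter 6].

**LEMMA 4** *Every iterate with $0<\mu<1$ satisfies*

$$U(s,y,\mu)-\Lambda(s,y)\le2\Phi(v_\mu)+\tfrac29.$$

*Proof* Put

$$w=P(c)s+P(c')y,\qquad z=\frac{P(c)y+P(c')s}{\mu},\qquad\gamma=\frac{\langle s,y\rangle}\mu-m=\operatorname{tr}\lambda^2-m.$$

Then $\Lambda=\ln\det w$, $\operatorname{tr}(s+y)=\operatorname{tr}w+\mu\operatorname{tr}z$ and $\langle s^*,y\rangle+\langle y^*,s\rangle=\mu\langle v,z\rangle$. The definition of $U$ gives

$$(1-\mu)U=\operatorname{tr}(s+y)-m-\mu(m+\gamma)=(\operatorname{tr}w-m)-\mu\langle e,e-z\rangle-\mu\gamma.\tag{14}$$

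The point $(1-\mu)(x^*,s^*,y^*)+\mu(x^0,e,e)$ has the same residual as the iterate. Applying (3) and dividing by $\mu$, we obtain

$$0\le m+\gamma-\operatorname{tr}(s+y)+(1-\mu)\langle v,e-z\rangle+\mu m.$$

By the first equality in (14), this is equivalent to

$$U\le\gamma+\langle v,e-z\rangle.\tag{15}$$

Multiplying (15) by $2-\mu$ and subtracting (14) gives

$$U\le2\gamma+2\langle v_\mu,e-z\rangle-(\operatorname{tr}w-m).$$

By (F4), $\operatorname{tr}w-m\ge\ln\det w$ and $\langle v_\mu,e-z\rangle\le\Phi(v_\mu)-\ln\det z$. Hence,

$$U-\Lambda\le2\Phi(v_\mu)+2\big(\gamma-\ln(\det w\det z)\big).$$

Regrouping the diagonal blocks and using (F4) and (F2), we get

$$\det w\det z=\frac{\det\Pi_cs\,\det\Pi_cy}{\mu^m}\ge\frac{\det s\det y}{\mu^m}=\det\lambda^2.$$

Thus $U-\Lambda\le2\Phi(v_\mu)+2\Phi(\lambda^2)$. Finally, $\xi-\ln(1+\xi)\le\xi^2$ for $\xi\ge-1/2$, so (4) gives $\Phi(\lambda^2)\le1/9$. ■

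We can now prove the main result.

**THEOREM 5** *Let the method of Section 2.3 start at any centered point. Let $v$, $D$ and $L$ be defined by (9)–(10) for any solution of (2), and assume that $L\ge1$. Then an iterate with $\mu\le\epsilon\mu_0$, and with residual $(\mu/\mu_0)R^0$, is reached in at most*

$$1+13L+5\sqrt{LD}$$

*iterations.*

*Proof* Normalize as in (11), and let $N\ge1$ be any index with $\mu_N>\epsilon$. Then $\sum_{j<N}\theta_j\le-\ln\mu_N<L$. Also $\Phi(v_{\mu_N})\le D$, because increasing the shift moves each eigenvalue towards one. Since $\Lambda(e,e)=0$, Lemmas 2–4 give

$$\sum_{j<N}\Big(\frac1{10\theta_j}-16\theta_j\Big)\le2D+\tfrac29.$$

By the Cauchy–Schwarz inequality,

$$N^2\le\sum_{j<N}\theta_j\sum_{j<N}\frac1{\theta_j}\le L\big(160L+20D+\tfrac{20}9\big)\le163L^2+20LD.$$

Hence $N\le13L+5\sqrt{LD}$, and the result follows. ■

The method does not use $D$, so the bound holds for the most favorable solution.

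To estimate $D$, let $\phi(\tau)=\tau-1-\ln\tau$ and $\phi_\epsilon(\tau)=\phi((1-\epsilon/2)\tau+\epsilon/2)$. Then $D$ is the sum of $\phi_\epsilon$ over the eigenvalues of $v$. For $L\ge1$ and $\tau\ge0$,

$$\phi_\epsilon(\tau)\le\min\big\{\phi(\tau),\;\max\{L,\tau\},\;L(\tau-1)^2\big\}.\tag{16}$$

The first two bounds follow because $\phi$ is monotone on each side of one and $\phi_\epsilon(0)=L+\ln2-1+\epsilon/2\le L$. For the third, note that $\phi(1+\xi)/\xi^2=\int_0^1\sigma(1+\sigma\xi)^{-1}d\sigma$ is decreasing. Hence $\phi_\epsilon(\tau)/(\tau-1)^2$ is largest at $\tau=0$.

For example, a cold start with $\|v\|_\infty\le1$ has $D\le mL$, and the theorem gives $O(\sqrt m\,L)$ iterations.

### 3.1 The inflated initial point

Let $(\tilde x,\tilde s,\tilde y)$ be either a strictly complementary solution of the old problem, or a point on its barrier trajectory, so that $\tilde y=\tilde\mu\tilde s^{-1}$. In both cases $\tilde s=\sum\tilde s_ic_i$ and $\tilde y=\sum\tilde y_ic_i$ for a common Jordan frame.

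Partition the indices into sets $\mathcal A$ and $\mathcal I$, with $\tilde y_i>0$ on $\mathcal A$ and $\tilde s_i>0$ on $\mathcal I$. Any such partition is allowed. The intended one is into almost active and inactive indices, as in [5]. For $\mu_0>0$, define the centered point

$$x^0=\tilde x,\qquad s^0=\sum_{i\in\mathcal I}\tilde s_ic_i+\sum_{i\in\mathcal A}\frac{\mu_0}{\tilde y_i}c_i,\qquad y^0=\sum_{i\in\mathcal A}\tilde y_ic_i+\sum_{i\in\mathcal I}\frac{\mu_0}{\tilde s_i}c_i.\tag{17}$$

For a trajectory point, $\mu_0=\tilde\mu$ returns the point itself. For linear inequalities, a larger $\mu_0$ amounts to taking the two components of the limiting Newton step given in [5, (16)–(17)], and discarding the others.

Let $\bar s=\sum_{\mathcal I}\tilde s_ic_i$ and $\bar y=\sum_{\mathcal A}\tilde y_ic_i$ be the retained parts. Then

$$v-e=P\big((s^0)^{-1/2}\big)(s^*-\bar s)+P\big((y^0)^{-1/2}\big)(y^*-\bar y),\tag{18}$$

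so $\delta=\|v-e\|$ measures the relative change of the solution.

**COROLLARY 6** *Under the assumptions of Theorem 5, the method started at (17) needs at most $1+(13+5\delta)L$ iterations. If $v-e$ has at most $k$ nonzero eigenvalues, it needs at most*

$$1+13L+5\sqrt{kL\max\{L,\|v\|_\infty\}}$$

*iterations.*

*Proof* Apply (16) to each eigenvalue of $v$. ■

For semidefinite programming, the second statement applies if the ranks of $s^*-\bar s$ and $y^*-\bar y$ sum to at most $k$. To interpret the first, write the matrices in the old eigenbasis. As $\mu_0\to\infty$,

$$\delta^2\to\big\|\tilde S_{\mathcal I}^{-1/2}S^*_{\mathcal{II}}\tilde S_{\mathcal I}^{-1/2}-I\big\|_F^2+\big\|\tilde Y_{\mathcal A}^{-1/2}Y^*_{\mathcal{AA}}\tilde Y_{\mathcal A}^{-1/2}-I\big\|_F^2,$$

since all other blocks in (18) carry a factor $\mu_0^{-1/2}$ or $\mu_0^{-1}$. Only the change in the retained quantities remains.

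Overestimating $\mu_0$ is inexpensive. We have $R^0=R(\tilde x,\bar s,\bar y)+\mu_0R'$, with $R'$ independent of $\mu_0$. The residual at parameter $\mu$ is therefore $(\mu/\mu_0)R(\tilde x,\bar s,\bar y)+\mu R'$. For a given final $\mu$, the price of a large $\mu_0$ is the growth of $L=\ln(\mu_0/\mu)$.

### 3.2 Restarting without inflation

**COROLLARY 7** *Under the assumptions of Theorem 5, the method started at an old trajectory point needs at most*

$$1+(13+5\sqrt m)L+5\sqrt{L\big(\langle s^*,\tilde y\rangle+\langle\tilde s,y^*\rangle\big)/\tilde\mu}$$

*iterations.*

*Proof* By (16), $D\le mL+\operatorname{tr}v$, and $\operatorname{tr}v=(\langle s^*,\tilde y\rangle+\langle\tilde s,y^*\rangle)/\tilde\mu$. ■

For fixed problems and fixed $\epsilon$, this is $O(\tilde\mu^{-1/2})$ if the old trajectory is bounded as $\tilde\mu\to0$. The exponent cannot be improved.

**PROPOSITION 8** *Let $K$ be the cone of positive semidefinite $2\times2$ matrices, let $H=0$, and let*

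$$Ax-b=\begin{pmatrix}1+x_1&x_2\\x_2&1-x_1\end{pmatrix}.$$

*Let the cost change from $\tilde d=(1,0)^T$ to $d=(0,1)^T$. Started at the old trajectory point with $\tilde\mu\le1/4$, the method needs at least $1/(8\sqrt{\tilde\mu})-1$ iterations to halve the residual.*

*Proof* Consider any point on the polygon through the iterates, and let $t=\mu/\tilde\mu$. By Lemma 1, $s=Ax-b$, so $\|x\|\le1$. Also $A^*y=(t,1-t)^T$ and $\langle s,y\rangle\le8\tilde\mu/3$.

Let $a$ be the unit vector along $A^*y$. Since $\operatorname{tr}y\ge\|A^*y\|\ge1/\sqrt2$,

$$\langle s,y\rangle=\operatorname{tr}y+x^TA^*y\ge(1+a^Tx)/\sqrt2.$$

Thus $1+a^Tx\le4\tilde\mu$, which implies $\|x\|\ge1-4\tilde\mu$ and $\|x+a\|\le\sqrt{8\tilde\mu}$.

A segment in the annulus $1-4\tilde\mu\le\|x\|\le1$ has length at most $2\sqrt{8\tilde\mu}$. As $t$ goes from $1$ to $1/2$, the vector $a$ turns through $\pi/4$. Hence $x$ moves a distance of at least $2\sin(\pi/8)-2\sqrt{8\tilde\mu}$. Division gives the bound. ■

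In this example, $\tilde s\to\operatorname{diag}(0,2)$ and $\tilde y\to\operatorname{diag}(1,0)$. With $\mathcal A=\{1\}$ and $\mu_0=1$, the quantity $\delta$ stays bounded as $\tilde\mu\to0$. The inflated start therefore returns to the parameter $\tilde\mu$, with residual $O(\tilde\mu)$, in $O(\ln(1/\tilde\mu))$ iterations.

## 4. Iteration bounds for linear programming

For $K=\mathbb R^m_+$, the bound can be expressed in terms of changes of active set. The upper bound below also holds for convex quadratic programming. Let

$$\mathcal C=\{i\in\mathcal I:s_i^*=0\}\cup\{i\in\mathcal A:y_i^*=0\},\qquad k=|\mathcal C|.$$

These are the constraints whose retained component vanishes at the new solution. Put

$$E=\sum_{i\in\mathcal I\setminus\mathcal C}\phi\Big(\frac{s_i^*}{\tilde s_i}\Big)+\sum_{i\in\mathcal A\setminus\mathcal C}\phi\Big(\frac{y_i^*}{\tilde y_i}\Big),\qquad\Gamma=\tilde s_{\mathcal I}^Ty^*_{\mathcal I}+\tilde y_{\mathcal A}^Ts^*_{\mathcal A}.$$

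If none of the ratios is below $1/2$, then $E$ is at most the sum of the squared relative changes.

**THEOREM 9** *Let $K=\mathbb R^m_+$. Under the assumptions of Theorem 5, the method started at (17) needs at most*

$$1+(13+5\sqrt k)L+5\sqrt{L(E+\Gamma/\mu_0)}$$

*iterations.*

*Proof* By (9) and (17),

$$v_i=\frac{s_i^*}{\tilde s_i}+\frac{\tilde s_iy_i^*}{\mu_0},\quad i\in\mathcal I,\qquad v_i=\frac{y_i^*}{\tilde y_i}+\frac{\tilde y_is_i^*}{\mu_0},\quad i\in\mathcal A.$$

For $i\notin\mathcal C$, the second term vanishes by complementarity. For $i\in\mathcal C$, the first term vanishes, and $\sum_{\mathcal C}v_i=\Gamma/\mu_0$. Now (16) gives $D\le E+kL+\Gamma/\mu_0$. ■

For $\mu_0\ge\Gamma$, the count is $O((1+\sqrt k)L+\sqrt{LE})$. A constraint whose retained component is the same in both solutions contributes nothing, even if it becomes nearly active or inactive on the way. For $\mu_0=\tilde\mu$, there is an additional term of order $\sqrt{L\Gamma/\tilde\mu}$. The following example shows that this term is needed.

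### 4.1 A linear program attaining the bound

Fix $L\ge2$ and an integer $\ell\ge L$. Put

$$\omega=\frac1{2\ell},\qquad\sigma=\frac L{6\ell},\qquad\tau_j=\tfrac12\exp(-3\sigma(j-1)),\quad j=1,\dots,\ell.$$

Consider the linear program in $x=(\xi,\zeta_1,\dots,\zeta_\ell)$ given by

$$\begin{aligned}&\text{minimize}&&-\xi+\omega\textstyle\sum_j\zeta_j\\&\text{subject to}&&\beta_a-\xi\ge0,\quad\beta_b-\xi\ge0,\\&&&\zeta_j\ge0,\quad\zeta_j-\xi+\tau_j\ge0,\quad j=1,\dots,\ell.\end{aligned}\tag{19}$$

Denote the slacks by $s_a,s_b,s_j,s_j'$, and the multipliers correspondingly. The old problem has $(\beta_a,\beta_b)=(0,1)$, and the new one has $(\beta_a,\beta_b)=(1,0)$.

Both problems have the primal and dual nondegenerate optimal vertex $x=0$, with $y_j=\omega$ and $y_j'=0$. The pair $(y_a,y_b)$ changes from $(1,0)$ to $(0,1)$. The optimal bases thus differ by a single exchange, and $k=2$, $E=0$, $\Gamma=2$. The point (17) built from the old solution is

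$$(s^0_a,s^0_b,s^0_j,s_j'^{\,0})=(\mu_0,1,\mu_0/\omega,\tau_j),\qquad(y^0_a,y^0_b,y^0_j,y_j'^{\,0})=(1,\mu_0,\omega,\mu_0/\tau_j).$$

Hence $v_a=v_b=1/\mu_0$, and all other components of $v$ equal one.

**THEOREM 10** *For (19), let $\mu_0=L/(192\ell^2)$ and $\epsilon=\exp(-L)$. Let $t\mapsto(x,s,y)$ be a continuous piecewise affine curve on $[\epsilon,1]$ such that*

$$R(x,s,y)=tR^0,\qquad s,y\ge0,\qquad s_iy_i\le2t\mu_0\ \text{ for all constraints }i.$$

*Then the curve has more than $\ell$ pieces. In particular, the method of Section 2.3 needs more than $\ell$ iterations, and*

$$\ell\ge\max\Big\{L,\;\tfrac1{14}\sqrt{L/\mu_0},\;\tfrac1{20}\sqrt{LD}\Big\}.$$

*Proof* Write $\mu=t\mu_0$ and $\kappa=\mu_0/\omega=\sigma/16$. The residual condition gives

$$s_a-s_b=1-2t+\mu,\qquad s_j'-s_j=\tau_j-t+s_b-\kappa t,\tag{20}$$

$$y_j+y_j'=\omega+\frac\mu{\tau_j},\qquad y_a+y_b=\frac12+\mu+\sum_jy_j.\tag{21}$$

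Let $t\le1/2$. Then $s_b\le s_a$, so $s_b(y_a+y_b)\le4\mu$. By (21), $s_b\le8\mu\le4\kappa t$. Similarly, $\min\{s_j,s_j'\}\le4\mu/\omega=4\kappa t$. Together with (20), these bounds give

$$s_j'(\tau_j)\le7\kappa\tau_j,\qquad s_j'\big((1-\sigma)\tau_j\big)\ge(\sigma-\kappa)\tau_j=15\kappa\tau_j.$$

A nonnegative affine function on an interval is nowhere larger than twice its midpoint value. Therefore $s_j'$ is not affine on $[(1-\sigma)\tau_j,(1+\sigma)\tau_j]$.

Since $\sigma\le1/6$, we have $(1+\sigma)/(1-\sigma)<\exp(3\sigma)$, so these $\ell$ intervals are disjoint. They lie in $(\epsilon,1)$, because $(1+\sigma)\tau_1<1$ and $(1-\sigma)\tau_\ell\ge\frac5{12}\exp(-L/2)>\epsilon$. The curve therefore has at least $\ell$ breakpoints.

By Lemma 1, the polygon through the iterates is such a curve. The last assertion follows from the choice of $\mu_0$ and from $D\le2/\mu_0=384\ell^2/L$. ■

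In this family, $D=\Theta(\ell^2/L)$. As $\ell$ varies, Theorem 5 is therefore attained, up to a constant factor, for every order of magnitude of $D$ above a constant multiple of $L$. The size of the problem grows with $\ell$.

The initial point of Theorem 10 lies exactly on the barrier trajectory, with $\tilde\mu=\mu_0$, of the linear program with the same matrix and with $\tilde b=Ax^0-s^0$, $\tilde d=A^Ty^0$. It is thus a warm start of the kind studied in [5, Section 4].

If we instead take $\mu_0=1$, then $v=e$. The step from the initial point to the solution satisfies (5)–(7) with $\theta=1$ and $p\circ q=0$. The same problem is then solved in one iteration.

## 5. Summary

For a full-step method and a centered initial point, the number of iterations on a problem (1) satisfying the assumptions of Section 2.2 is $O(L+\sqrt{LD})$, with no further dependence on the problem. This order is sharp when $D$ is at least a constant multiple of $L$. A restart from an old trajectory point can be expensive because its small components make $D$ of order $1/\tilde\mu$. Inflating them removes this term at a logarithmic price, and leaves only the relative change of the large components.

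If all large components change by a fixed percentage, then $D$ is at least of order $m$, and the factor $\sqrt m$ returns. The lower bounds concern methods that follow the trajectory through the given initial point, and do not apply to all algorithms. Finally, Lemma 3 uses both the convexity of the objective and the linearity of the residual, so the general nonlinear programs of [5] are not covered.
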